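# Optimal privacy for tensor-network models from a thermal canonical form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state published in canonical form reveals only the function that it computes. This hides the difference between two training sets when they lead to exactly the same function. We determine what protection is possible when the functions are merely close. For every matrix product state or tree tensor network we define a *thermal canonical form*, a random set of parameters in the same architecture that can be sampled in polynomial time. At inverse temperature $\beta$, two models at distance $\Delta$ produce distributions with Hellinger affinity at least $e^{-\beta\Delta^2/2}$. The mean squared error introduced is at most $p/\beta$, where $p$ is the number of parameters modulo gauge. The bounds require no assumption on the number of sites, the Schmidt values or the norm of the model. We prove that no procedure with the same stability, efficient or not, has worst-case error below $p/(2\beta)$. The thermal form also provides differential privacy, and a variant of it privately compresses models of arbitrary bond dimension. For matrix product states, the published parameters can be simulated from polynomially many noisy evaluations of the model.

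## 1 Introduction

How much accuracy must one give up in order to publish a tensor-network model without exposing its training data? Pozas-Kerstjens et al. [1] showed that part of the protection is free. The parameters of a trained matrix product state (MPS) carry information in their gauge, and a univocal canonical form erases it without changing any prediction. The parameters (the white box) then depend only on the function computed (the black box). This is an instance of best-possible obfuscation [2]. The idea has since been proposed for two-dimensional networks [3], and applied to tensorized neural networks [4] and to clinical predictors [5].

The guarantee compares models whose black boxes are *equal*. However, removing a patient from a dataset, or changing the balance of an irrelevant feature, typically changes the trained function slightly. The guarantee then gives no bound on the success of an attack. Ref. [5] finds empirically that tensorization can protect about as well as differential privacy [6], and leaves formal guarantees at the level of the black box open.

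For a linear model the remedy is to add Gaussian noise to the weights [6], which costs a squared error proportional to their number. The analogue for tensor networks is unclear. Their parameters can be arbitrarily sensitive to the function, because the set of models is singular wherever a Schmidt value vanishes. One could add noise to the full tensor and project back, in the spirit of Ref. [7], but that tensor is exponentially large and the projection is NP-hard in general [8]. One could also privatize the $N$ sites one at a time, but the usual composition of privacy losses then multiplies the squared error by $N$.

In this work we show that neither the singularities nor the number of sites causes any additional cost. Our main results are Theorems 2, 5 and 6, which informally read as follows.

**Theorem 2 (Informal version).** *Every MPS or tree architecture has an efficient randomized canonical form, depending on a parameter $\beta$, such that no attack distinguishes two models at distance $\Delta$ with advantage above $\sqrt\beta\,\Delta$. Its mean squared error is at most $p/\beta$, where $p$ is the number of parameters modulo gauge.*

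**Theorem 5 (Informal version).** *This tradeoff is optimal up to a universal constant. When stability is measured by the Hellinger affinity, the constant is at most two.*

**Theorem 6 (Informal version).** *An arbitrary tensor can be published as a tensor network with differential privacy. The squared error is bounded by the usual truncation terms plus a term proportional to the number of published parameters.*

The construction is a finite-temperature version of the sweep of singular value decompositions (SVD) [9, 10]. A single step of it is the exponential mechanism for principal components [11–13], whose sampling was studied in Ref. [14] and whose asymptotic privacy under a spectral gap was determined in Ref. [15]. Our contribution is a family of non-asymptotic inequalities showing that each step reveals only as much about the difference between two models as it destroys. The losses of all steps therefore telescope. Charging privacy loss to a quantity that is used up goes back to the private set-cover algorithm of Gupta et al. [16]. Here the charging rests on convex geometry, namely on the B-theorem of Cordero-Erausquin, Fradelizi and Maurey [17] and on the variance inequalities of Klartag [18] and of Barthe and Cordero-Erausquin [19].

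Section 2 shows how exact canonical forms leak. Section 3 introduces the architectures and the sweeps, and Section 4 gives the telescoping argument. The thermal form is analyzed in Section 5 and proved optimal in Section 6. Sections 7 and 8 treat differential privacy and black-box simulation, and Section 9 discusses what remains open. Two technical lemmas are proved in the appendices.

## 2 A privacy vulnerability in exact canonical forms

Let $z\in\{-1,1\}^N$ be a record, and consider the MPS of bond dimension two

$$M=e_1^{\otimes N}+t\bigotimes_{j=1}^N(e_1+z_je_2),\qquad t\neq0 .$$

Its distance to $e_1^{\otimes N}$ is $|t|2^{N/2}$, so the influence of the record on the predictions can be made as small as desired.

Denote by $M(a,s,c)$ the entry with indices $a,s,c$ at sites $j-1,j,j+1$ and index $1$ elsewhere. For $2\le j\le N-2$, the tensor $\hat A_j$ of the canonical form of Ref. [1] is the solution of

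$$\sum_b[\hat A_j]_s^{a,b}\,M(1,b,c)=M(a,s,c).$$

The matrix $M(1,\cdot,\cdot)$ has determinant $tz_jz_{j+1}\ne0$, and $M(2,2,c)=z_{j-1}M(1,2,c)$. Hence $[\hat A_j]_2^{2,2}=z_{j-1}$ for every $t$. Almost the whole record is written in the published parameters, even when it is invisible at any practical precision of the outputs.

This is consistent with Ref. [1], where black boxes have infinite precision. Moreover, no other choice of gauge removes the problem. If the published parameters reproduce the model exactly, then any two different models are perfectly distinguishable. A guarantee that survives small changes of the model must introduce some error, and the question is how much.

## 3 Tensor networks and randomized canonical forms

### 3.1 Matrix product states and trees

We consider models $f(x)=M\cdot\Psi(x)$, with a feature map $\Psi(x)=\psi_1(x_1)\otimes\dots\otimes\psi_N(x_N)$ and a complex tensor $M$. An output index, if present, is treated as one more input. Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm. When $\|\Psi(x)\|\le1$, the distance $\|M-M'\|$ bounds the difference between the predictions at every input. When the features are orthonormal for a product distribution, it equals the $L^2$ distance between the two functions.

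An architecture is a tree with $N$ nodes and root $o$. Node $v$ has a physical dimension $d_v\geq 1$ and a bond dimension $D_v$ towards its parent, with $D_o=1$. We write $m_v=d_v\prod_wD_w$, where $w$ runs over the children of $v$, and assume without loss of generality that $D_v\le m_v$. A white box is a collection $\theta=(A_v)$ of matrices of size $m_v\times D_v$. Its black box is $\pi(\theta)=J_o$, where recursively

$$J_v=\Big(\mathbb 1_{d_v}\otimes\bigotimes_wJ_w\Big)A_v .$$

An MPS is a chain rooted at one end. We denote the set of black boxes by $\mathcal B$. The numbers of parameters before and after discounting the gauge are

$$n=\sum_vm_vD_v,\qquad p=m_o+\sum_{v\ne o}D_v(m_v-D_v).$$

Finally, $M_{(v)}$ is the tensor $M$ written as a matrix whose rows are indexed by the subtree of $v$. If $M\in\mathcal B$, then $\operatorname{rank}M_{(v)}\le D_v$.

### 3.2 Sweeps

A *rule* assigns to each node $v\neq o$, and each matrix $S$ with $m_v$ rows, a positive probability density $P_S(U)$ on the $m_v\times D_v$ isometries. Densities refer to the uniform probability measure $dU$. We always write $Q=\mathbb 1-UU^\dagger$.

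Given a rule, a tensor $M$ and a number $\beta>0$, the *sweep* proceeds as follows.

1. Visit the non-root nodes in a fixed order, children before parents. At node $v$, write the current tensor as a matrix $S$ whose $m_v$ rows are indexed by the physical leg of $v$ and the bonds of its children. Draw $U\sim P_S$, publish $A_v=U$, and replace $S$ by $U^\dagger S$.
2. At the root the current tensor is a vector $S\in\mathbb C^{m_o}$. Publish $A_o$ drawn from the density proportional to $e^{-2\beta\|A_o-S\|^2}$.

The law $\mathcal P_M$ of the output depends only on $M$. Thus the sweep erases all gauge information, as a univocal canonical form does.

We will use two elementary facts. First, the matrix $S$ at node $v$ is obtained from $M_{(v)}$ by multiplying on the left and on the right by contractions, since every earlier step acts on one side of the cut. Its singular values are therefore bounded by those of $M_{(v)}$, whichever isometries were drawn. Second, the piece $QS$ discarded at each step is orthogonal to the subspace in which all later steps take place, so that

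$$\|\pi(\theta)-M\|^2=\sum_{v\ne o}\|Q_vS_v\|^2+\|A_o-S_o\|^2. \tag{1}$$

The last term has mean $m_o/(2\beta)$.

## 4 Privacy from truncation

We compare two densities through

$$I_\alpha(P,P')=\int P^\alpha P'^{\,1-\alpha}.$$

For $\alpha=1/2$ this is the Hellinger affinity. It controls the total variation distance, which is the largest advantage of any attack, by $d_{\rm TV}\le(1-I_{1/2}^2)^{1/2}$. For $\alpha>1$ it is a moment of the likelihood ratio, and it does not increase under post-processing.

**Observation 1.** *Fix tensors $M,M'$ and real numbers $\alpha>0$ and $\kappa\ge2\beta\alpha(\alpha-1)$. Suppose that*

$$\int P_S^\alpha\,P_T^{1-\alpha}\,e^{-\kappa\|Q(S-T)\|^2}\,dU\le1 \tag{2}$$

*for all matrices $S,T$ obtained at a non-root node from $M,M'$ by applying the same earlier isometries. Then $I_\alpha(\mathcal P_M,\mathcal P_{M'})\le e^{\kappa\|M-M'\|^2}$. The statement also holds with the condition on $\kappa$, Eq. (2) and the conclusion all reversed.*

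*Proof.* We show by backward induction that, given the earlier isometries, the laws of the remaining outputs satisfy $I_\alpha\le e^{\kappa\|S-T\|^2}$. At the root, a Gaussian integral gives $I_\alpha=e^{2\beta\alpha(\alpha-1)\|S-T\|^2}$. At any other node, the induction hypothesis gives

$$I_\alpha\le\int P_S^\alpha P_T^{1-\alpha}e^{\kappa\|U^\dagger(S-T)\|^2}dU .$$

Now substitute $\|U^\dagger(S-T)\|^2=\|S-T\|^2-\|Q(S-T)\|^2$ and use Eq. (2). The reversed case is identical. ∎

Eq. (2) asks that the information published at a node be paid for by the part of $S-T$ that is discarded there. That part cannot leak again, which is why $N$ does not appear in the conclusion. Note that $\|S-T\|\le\|M-M'\|$ at every node.

## 5 Thermal canonical form

The SVD chooses an isometry that minimizes the truncation error $\|QS\|^2$. The *thermal canonical form* is the sweep that samples from the corresponding Gibbs distribution,

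$$P_S(U)\propto e^{-\beta\|QS\|^2}. \tag{3}$$

**Theorem 2.** *Let $M,M'\in\mathcal B$ and $\Delta=\|M-M'\|$. The thermal canonical form has the following properties.*

*(i) For $\theta\sim\mathcal P_M$ one has $\mathbb E\|\pi(\theta)-M\|^2\le p/\beta$. The squared error exceeds $2(p+s)/\beta$ with probability at most $e^{-s}$.*

*(ii) $I_{1/2}(\mathcal P_M,\mathcal P_{M'})\ge e^{-\beta\Delta^2/2}$. In particular, $d_{\rm TV}(\mathcal P_M,\mathcal P_{M'})\le\sqrt\beta\,\Delta$.*

*(iii) $I_\alpha(\mathcal P_M,\mathcal P_{M'})\le e^{50\alpha^2\beta\Delta^2}$ whenever $\alpha>1$ and $\alpha\sqrt\beta\,\Delta\le1/200$.*

*(iv) Given any white box for $M$, the law $\mathcal P_M$ can be sampled within total variation $\zeta$ using $\operatorname{poly}(n,\log(1/\zeta))$ operations on real numbers, counting diagonalization as a polynomial-time step.*

Replacing $M$ by $\sqrt\beta M$, we set $\beta=1$ in the rest of this section. Fix a node, drop its subscript, and let $q=m-D$. If $q=0$ then $Q=0$ and there is nothing to prove at that node, so we assume $q\ge1$.

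For a Hermitian matrix $H$, and for $x\in[0,\infty)^D$, define the free energies

$$\Phi(H)=-\log\int e^{-\operatorname{tr}QH}dU,\qquad F(x)=\Phi\big(\operatorname{diag}(x_1,\dots,x_D,0,\dots,0)\big).$$

Then $P_S=e^{\Phi(SS^\dagger)-\operatorname{tr}QSS^\dagger}$. The function $\Phi$ depends only on the eigenvalues of $H$, and is nondecreasing in each of them.

Write $Q=VV^\dagger$, with $V$ a uniformly distributed $m\times q$ isometry, and let $C$ be the matrix formed by the first $D$ columns $C_1,\dots,C_D$ of $V^\dagger$. For $a+b\le m$, an $a\times b$ corner of a Haar-random $m\times m$ unitary has density proportional to $\det(\mathbb 1-C^\dagger C)^{m-a-b}$ on the set of contractions [20]. In our case the exponent is zero. Hence $C$ is *uniform* on the convex body $\mathcal K=\{C\in\mathbb C^{q\times D}:\|C\|_{\rm op}\le1\}$, and

$$e^{-F(x)}=\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{-\sum_ix_i\|C_i\|^2}dC. \tag{4}$$

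Like every free energy, $F$ is concave in $x$. The representation (4) shows that it becomes convex after a logarithmic change of variables.

**Lemma 3.** *Let $u(x)=\log x$ on $(0,\infty)$, or let $u$ be the function*

$$u_*(x)=\log(1+4x)-\frac3{1+4x}\quad\text{on }[0,\infty).$$

*Let $x,y,z$ be vectors with $D$ nonincreasing entries in the domain of $u$, and let $t\in[0,1]$. If*

$$\sum_{i\le k}u(x_i)\le t\sum_{i\le k}u(y_i)+(1-t)\sum_{i\le k}u(z_i)\qquad\text{for all }k\le D,$$

*then $F(x)\le tF(y)+(1-t)F(z)$.*

For $u=\log$, the underlying convexity is a case of the B-theorem [17]: the Gaussian measure of a symmetric convex body, dilated along the coordinate axes, is log-concave in the logarithms of the dilation factors. The function $u_*$ is finite at zero, which allows us to handle vanishing Schmidt values in part (iii). Both cases are proved in Appendix A. We also need the following trace inequality, proved in Appendix B.

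**Lemma 4.** *Let $\alpha>1$, and let $S$ and $T=S+\xi$ be matrices of any size with $\alpha\|\xi\|\le1/200$. Put*

$$X=SS^\dagger,\qquad Y=TT^\dagger,\qquad H=\alpha X-(\alpha-1)Y+50\alpha^2\xi\xi^\dagger .$$

*Then $H\ge0$, and $\alpha\operatorname{tr}u_*(X)\le(\alpha-1)\operatorname{tr}u_*(Y)+\operatorname{tr}u_*(H)$.*

*Proof of Theorem 2.* All matrices $S,T$ that occur at the node have rank at most $D$.

(i) Let $x$ list the $D$ largest eigenvalues of $SS^\dagger$, and let $0<t<1$. Rescaling $C$ in Eq. (4) and using $\sqrt t\,\mathcal K\subset\mathcal K$, we obtain

$$\mathbb E\,e^{(1-t)\|QS\|^2}=e^{F(x)-F(tx)}\le t^{-qD}.$$

Jensen's inequality and the limit $t\to1$ give $\mathbb E\|QS\|^2\le qD$. Summing in Eq. (1) proves the bound on the mean. The estimate holds conditionally on all earlier steps, so $t=1/2$ gives

$$\mathbb E\,e^{\|\pi(\theta)-M\|^2/2}\le 2^{p-m_o}(4/3)^{m_o}\le2^p,$$

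where the factor $(4/3)^{m_o}$ comes from the root. The tail bound follows from Markov's inequality.

(ii) We apply the reversed form of Observation 1, with $\alpha=1/2$ and $\kappa=-1/2$. Let $R=(ST^\dagger+TS^\dagger)/2$. Since $\|QS\|^2+\|QT\|^2-\|Q(S-T)\|^2=2\operatorname{tr}QR$, the required inequality is

$$\Phi(R)\le\tfrac12\Phi(SS^\dagger)+\tfrac12\Phi(TT^\dagger). \tag{5}$$

By continuity, after appending zero columns if necessary, we may assume that $S$, $T$ and $ST^\dagger$ have rank exactly $D$. Let $x$ list the nonzero singular values of $ST^\dagger$, and let $y$ and $z$ list the nonzero eigenvalues of $SS^\dagger$ and $TT^\dagger$.

By the Fan–Hoffman inequality [21], the $i$th largest eigenvalue of the Hermitian part of a matrix is at most the $i$th singular value of that matrix. Thus $\Phi(R)\le F(x)$. By Horn's inequality [21], $\prod_{i\le k}x_i\le\prod_{i\le k}\sqrt{y_iz_i}$ for all $k$. Lemma 3 with $u=\log$ and $t=1/2$ now gives Eq. (5).

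(iii) We apply Observation 1 with $\kappa=50\alpha^2$. In the notation of Lemma 4, the logarithm of the integral in Eq. (2) is $\alpha\Phi(X)-(\alpha-1)\Phi(Y)-\Phi(H)$. Let $x,y,h$ list the $D$ largest eigenvalues of $X,Y,H$. Since $H\ge0$ we have $\Phi(H)\ge F(h)$, and it suffices to show that

$$\alpha F(x)\le(\alpha-1)F(y)+F(h). \tag{6}$$

For $k\le D$, let $W$ be an isometry onto the span of $k$ leading eigenvectors of $X$. Apply Lemma 4 to $W^\dagger S$ and $W^\dagger T$. The eigenvalues of $W^\dagger XW$ are $x_1,\dots,x_k$. By interlacing, those of $W^\dagger YW$ and $W^\dagger HW$ are bounded by $y_1,\dots,y_k$ and $h_1,\dots,h_k$, respectively. As $u_*$ is increasing,

$$\alpha\sum_{i\le k}u_*(x_i)\le(\alpha-1)\sum_{i\le k}u_*(y_i)+\sum_{i\le k}u_*(h_i).$$

Lemma 3 with $u=u_*$ and $t=(\alpha-1)/\alpha$ gives Eq. (6).

(iv) The current tensor remains a tree network, because the product of $U^\dagger$ with the tensor at $v$ can be absorbed into the parent. Hence $SS^\dagger$ is obtained in polynomial time by contracting the network with its conjugate.

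In an eigenbasis of $SS^\dagger$, draw $C$ from the log-concave density proportional to the integrand of Eq. (4). Set $V^\dagger=\big(C,\ (\mathbb 1-CC^\dagger)^{1/2}O\big)$, with $O$ a Haar-random $q\times q$ unitary, and let $U$ be a uniformly random orthonormal basis of $\ker V^\dagger$. This has the law (3), since that law is invariant under unitaries acting on the last $q$ coordinates.

It remains to draw $C$. After multiplying $C_i$ by $\max(1,\sqrt{x_i})$, the density is within a factor $e$ of its maximum on the Euclidean unit ball. By the proof of (i), its second moment is at most $D+qD$. It can therefore be sampled within total variation $\zeta/N$ in $\operatorname{poly}(m,\log(N/\zeta))$ steps of hit-and-run [22]. The errors of the different nodes add up to at most $\zeta$. ∎

Part (ii) makes the protection of irrelevant features in Ref. [1] quantitative. Suppose that two equally likely populations lead to random trained models $M$ and $M'$, coupled in any way. Then every attack on the thermal form, including shadow training with unlimited resources, identifies the population with probability at most $\frac12+\frac12\sqrt\beta\,\mathbb E\|M-M'\|$.

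## 6 The price of privacy

We now compare the thermal form with every other way of publishing a model. A *release* assigns to each $M\in\mathcal B$ the law $\mathcal R_M$ of a random tensor $\hat M$. It need not be efficient, and $\hat M$ need not be a tensor network. Its worst-case mean squared error is

$$\rho^2=\sup_{M\in\mathcal B}\mathbb E\|\hat M-M\|^2 .$$

We call an architecture *minimal* if some $M\in\mathcal B$ has $\operatorname{rank}M_{(v)}=D_v$ for all $v$. This can always be arranged, without changing $\mathcal B$, by lowering redundant bond dimensions.

**Theorem 5.** *Consider a release for a minimal architecture.*

*(i) If $I_{1/2}(\mathcal R_M,\mathcal R_{M'})\ge e^{-\beta\|M-M'\|^2/2}$ for all $M,M'\in\mathcal B$, then $\rho^2\ge p/(2\beta)$.*

*(ii) Let $0<\tau\le1/2$. If $d_{\rm TV}(\mathcal R_M,\mathcal R_{M'})\le\tau$ whenever $\|M-M'\|\le\Delta$, then $\rho^2\ge p\Delta^2/(64\tau^2)$.*

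*Proof.* We reduce to the classical Cramér–Rao and Assouad arguments by finding large, almost flat cubes in $\mathcal B$.

Take a model with all ranks equal to $D_v$. Each $A_v$ then has full column rank. Working from the leaves, choose the gauge so that $D_v$ rows of each non-root $A_v$ form an identity matrix. This leaves $p$ free complex entries. Near this point $\pi$ is injective in those entries, because the range of $M_{(v)}$ equals that of $J_v$, which determines $A_v$ once the descendants are known. By the constant rank theorem, $\pi$ is an immersion somewhere. Thus $\mathcal B$ contains a smooth manifold of real dimension $2p$.

Write a small piece of this manifold as a graph over its tangent space, and dilate it, using that $\mathcal B$ is a cone. For all $L,\eta>0$ we obtain a $(1+\eta)$-Lipschitz map $\gamma:[0,L]^{2p}\to\mathcal B$, and orthonormal real affine coordinates $Y_1,\dots,Y_{2p}$ with $Y_j(\gamma(t))=t_j$. For the input $\gamma(t)$, define $r_j(t)^2=\mathbb E(Y_j(\hat M)-t_j)^2$. Then $\sum_jr_j(t)^2\le\rho^2$, and we may assume $\rho<\infty$.

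(i) Consider the grid $\{0,h,\dots,Kh\}^{2p}$ and a line of it in direction $j$. At its $k$th point, let $P_k$ be the density of the output with respect to a common dominating measure, $\mu_k$ the mean of $Y_j$, and $r_k$ the value of $r_j$. With $b=(1+\eta)\sqrt\beta$, the hypothesis gives $\int(\sqrt{P_{k+1}}-\sqrt{P_k})^2\le b^2h^2$. By Cauchy–Schwarz,

$$\mu_{k+1}-\mu_k=\int(Y_j-kh)(P_{k+1}-P_k)\le bh\,(r_k+r_{k+1}+h).$$

Summing over $k$ and using $\mu_K-\mu_0\ge Kh-2\rho$, we find

$$\frac1{K+1}\sum_{k=0}^Kr_k\ge\frac K{K+1}\cdot\frac{1-bh-2\rho/(Kh)}{2b}.$$

For small $h$ and large $K$ the right-hand side is positive, and its square bounds from below the average of $r_j^2$ over the grid. Sum over the $2p$ directions, let $K\to\infty$, and then let $h,\eta\to0$. This gives $\rho^2\ge2p/(4\beta)$.

(ii) Let $K=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$ and $L=K\Delta/(1+\eta)$. By the triangle inequality, the outputs at adjacent vertices of $\{0,L\}^{2p}$ are at total variation distance at most $1/2$. Since $y^2+(y-L)^2\ge L^2/2$, the values of $r_j^2$ at the ends of an edge in direction $j$ add up to at least $L^2/4$. Averaging over the vertices and summing over $j$ gives $\rho^2\ge pL^2/4$. Finally, let $\eta\to0$. ∎

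The value $p/(2\beta)$ is exactly what Gaussian noise achieves on a linear model with $p$ complex weights. By Theorem 2, a tensor network costs at most twice as much, even at its singular points.

## 7 Differential privacy for arbitrary models

The thermal form keeps the architecture, and its analysis requires that the model belong to it. Training procedures with provable stability often produce models of much larger bond dimension. For these we use a second rule, which is private on every tensor.

In the *sketching rule* one draws $D$ independent complex Gaussian vectors with covariance

$$\Sigma_S=SS^\dagger+(D/\beta)\,\mathbb 1,$$

and takes for $U$ a uniformly random orthonormal basis of their span. This is the randomized range finder [23] with added noise. For a single matrix, related mechanisms appear in Refs. [24, 25].

**Theorem 6.** *Let $M,M'$ be arbitrary tensors, $\Delta=\|M-M'\|$, and let $D_{\min}$ be the smallest $D_v$ among the non-root nodes with $D_v<m_v$. The sweep with the sketching rule satisfies*

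$$\mathbb E\|\pi(\theta)-M\|^2\le2\sum_{v\ne o}\ \sum_{i>D_v/2}\sigma_i(M_{(v)})^2+\frac{2n}\beta, \tag{7}$$

*where $\sigma_i$ denotes the $i$th singular value. Moreover, $I_\alpha(\mathcal P_M,\mathcal P_{M'})\le e^{72\alpha^2\beta\Delta^2}$ whenever $\alpha>1$ and $\alpha\sqrt\beta\,\Delta\le\sqrt{D_{\min}}/12$.*

*Proof.* For the span of $D$ complex Gaussian vectors with covariance $\Sigma$, and any $k<D$, the range-finder bound [23, 26] states that

$$\mathbb E\operatorname{tr}Q\Sigma\le\frac D{D-k}\sum_{i>k}\sigma_i(\Sigma).$$

Taking $k=\lfloor D/2\rfloor$ gives $\mathbb E\|QS\|^2\le2\sum_{i>k}\sigma_i(S)^2+2mD/\beta$. Eq. (7) follows from the two facts in Section 3.2.

For the second claim we verify Eq. (2) with $\kappa=72\alpha^2\beta$, at a node with $q=m-D\ge1$. Put $\xi=T-S$ and $\eta=\Sigma_S^{-1/2}\xi$, so that $\alpha\|\eta\|\le1/12$. By Cauchy–Schwarz, the square of the integral in Eq. (2) is at most

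$$I_a(P_S,P_T)\cdot\mathbb E_{P_S}\,e^{-2\kappa\|Q\xi\|^2},\qquad a=2\alpha-1. \tag{8}$$

We begin with the first factor. Let $e_i$ be the eigenvalues of $E=\Sigma_S^{-1/2}(\Sigma_T-\Sigma_S)\Sigma_S^{-1/2}$. Since $\Sigma_S^{-1/2}S$ is a contraction, $\|E\|\le3\|\eta\|$, and so $a|e_i|\le1/2$. For centered Gaussian vectors with covariances $\Sigma_S,\Sigma_T$, and for those with covariances $\Sigma_S^{-1},\Sigma_T^{-1}$, the values of $I_a$ are respectively

$$\prod_i\frac{(1+e_i)^a}{1+ae_i}\qquad\text{and}\qquad\prod_i\frac{(1+e_i)^{1-a}}{1-(a-1)e_i}.$$

Both are at most $e^{a^2\|E\|^2}$, because $s-s^2\le\log(1+s)\le s$ for $s\ge-1/2$.

The sampled subspace has the form $\Sigma_S^{1/2}\mathcal L$, with $\mathcal L$ a uniformly random subspace of dimension $D$. Its orthogonal complement is $\Sigma_S^{-1/2}\mathcal L^\perp$. Thus $U$ can be generated either from $D$ vectors of the first kind or from $q$ vectors of the second kind. By post-processing,

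$$I_a(P_S,P_T)\le e^{36\alpha^2\min(D,q)\|\eta\|^2}.$$

For the second factor, let $Q_0$ be the projector onto $\mathcal L^\perp$. From $\Sigma_S\ge D/\beta$ we get $\|Q\xi\|^2\ge(D/\beta)\|Q_0\eta\|^2$. Column by column, $\|Q_0\eta\|^2/\|\eta\|^2$ is a convex combination of variables with law $\mathrm{Beta}(q,D)$. If $b$ has this law and $g\sim\mathrm{Gamma}(m)$ is independent of it, then $bg\sim\mathrm{Gamma}(q)$. Set $y=144\alpha^2D\|\eta\|^2\le m$. Two applications of Jensen's inequality give

$$\mathbb E\,e^{-2\kappa\|Q\xi\|^2}\le\mathbb E\,e^{-yb}\le\mathbb E\,e^{-ybg/m}=(1+y/m)^{-q}\le e^{-qy/(2m)} .$$

As $qD/m\ge\min(D,q)/2$, the product (8) is at most one, and Observation 1 applies. ∎

Recall that an algorithm is $(\varepsilon,\delta)$-differentially private if its output laws on datasets differing in one record satisfy $P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+\delta$ for all events $\mathcal E$. We say that a training procedure has *sensitivity* $\Delta$ if, for each value of its random seed, changing one record moves the tensor $M$ by at most $\Delta$. This condition concerns only the black box, so the trained parameters may change arbitrarily.

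**Corollary 7.** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\ell=\log(2/\delta)$. Consider a training procedure of sensitivity $\Delta$.*

*(i) If its models lie in $\mathcal B$, publishing their thermal form with $\sqrt\beta=\varepsilon/(400\,\ell\Delta)$ is $(\varepsilon,\delta)$-differentially private. The root mean squared error is at most $400\sqrt p\,\ell\Delta/\varepsilon$.*

*(ii) For arbitrary models, the sketching sweep with $\sqrt\beta=\varepsilon\sqrt{\min(\ell,D_{\min})}/(36\,\ell\Delta)$ is $(\varepsilon,\delta)$-differentially private, with error given by Eq. (7).*

*Proof.* Condition on the seed. By Markov's inequality, the likelihood ratio exceeds $e^\varepsilon$ with probability at most $I_\alpha e^{-(\alpha-1)\varepsilon}$, and it suffices to bound this by $\delta$. In case (i) take $\alpha=2\ell/\varepsilon$. Then $I_\alpha\le2$ by Theorem 2, and $(\alpha-1)\varepsilon\ge\ell$. In case (ii) take $\alpha=3\ell/\varepsilon$. Then $I_\alpha\le e^{\ell/2}$ by Theorem 6, and $(\alpha-1)\varepsilon\ge2\ell$. ∎

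A sampling error $\zeta$ in total variation adds at most $(1+e^\varepsilon)\zeta$ to $\delta$. Conversely, differential privacy implies $d_{\rm TV}\le\varepsilon+\delta$. When $\varepsilon+\delta\le1/2$, Theorem 5 therefore shows that any release which is private for all procedures of sensitivity $\Delta$ has $\rho\ge\sqrt p\,\Delta/(8(\varepsilon+\delta))$. For $\delta\le\varepsilon$, part (i) is thus optimal up to a factor $O(\ell)$. When $D_{\min}\ge\ell$, the last term of Eq. (7) is $O(n\ell\Delta^2/\varepsilon^2)$, as for the Gaussian mechanism on $n$ linear weights.

Two standard procedures satisfy the hypothesis of part (ii), and so give complete private training algorithms.

- Assume real features with $\|\Psi(x)\|\le1$. Minimize, over all real tensors, the average of a convex $1$-Lipschitz loss on $s$ records plus $\frac\gamma2\|M\|^2$. The sensitivity is at most $2/(\gamma s)$ [27]. The minimizer is a combination of the $s$ product tensors $\Psi(x_i)$, so the sweep runs in polynomial time.
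- Split the dataset into $k$ parts and train an MPS on each, by any method. Rescale those of norm larger than one to unit norm, and average. The result is an MPS whose bond dimension is at most $k$ times larger, and the sensitivity is at most $2/k$.

## 8 Simulation from a noisy black box

In Section 2 the parameters revealed something that imprecise evaluations could not. We now show that this does not happen for the sweeps above, even if each evaluation is as coarse as one label drawn with the predicted probability. The argument follows the principle that learnable functions can be obfuscated [28].

Assume that the features $\psi_j$ are orthonormal for distributions $\mu_j$, and that both can be evaluated or sampled at unit cost. A *noisy black box* answers each query $x$ with a fresh random number $y$ such that $\mathbb Ey=f(x)$ and $\mathbb E|y|^2\le B^2$.

**Theorem 8.** *Consider an MPS architecture with $m=\max_vm_v$. Use either the thermal rule with $M\in\mathcal B$, or the sketching rule with any $M$. Then $\mathcal P_M$ can be sampled within total variation $\zeta$ from*

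$$O\big(N^3m^3(1+\beta B^2)^2/\zeta^2\big)$$

*queries to a noisy black box, in time polynomial in this number.*

*Proof.* Both rules depend on $S$ only through $G=SS^\dagger$. Call a matrix admissible if it is positive semidefinite and, in the case of the thermal rule, has rank at most $D$. Replacing $G$ by an admissible $\hat G$ changes the law of $U$ by at most $\beta\sqrt m\,\|G-\hat G\|$ in total variation. For the thermal rule, this is because the logarithm of the ratio of the densities has oscillation at most $\beta\|G-\hat G\|_1$. For the sketching rule, the symmetrized relative entropy between the Gaussian samples is at most $D(\beta/D)^2\|G-\hat G\|^2$, and Pinsker's inequality applies.

At site $j$, let $W=\mathbb 1\otimes J_{j-1}$ be the isometry built from the earlier outputs (with $J_0=1$). Put $\phi(x)=W^\dagger\,\overline{\Psi_{\le j}(x)}$, where $\Psi_{\le j}$ is the feature map of the first $j$ inputs. Orthonormality gives $\mathbb E\|\phi(x)\|^2=m_j$ and $\mathbb E_x[f(x,z)\phi(x)]=S\,\Psi_{>j}(z)$.

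Draw independent prefixes $x,x'$ and a suffix $z$, and let $y,y'$ be the answers at $(x,z)$ and $(x',z)$. The matrix $y\,\overline{y'}\,\phi(x)\phi(x')^\dagger$ has mean $G$ and mean squared norm at most $B^4m^2$. Average $K$ independent copies and take a nearest admissible matrix, which at most doubles the error. The resulting $\hat G$ satisfies $\mathbb E\|G-\hat G\|\le2B^2m/\sqrt K$.

At the root, $S=\mathbb E[y\,\phi(x)]$ is estimated with mean error at most $B\sqrt{m/K}$. This changes the law of $A_o$ by at most $B\sqrt{\beta m/K}$. Adding over the sites, the total variation error is at most $3N(1+\beta B^2)m^{3/2}/\sqrt K$, with at most $2NK$ queries. Choose $K$ so that this is at most $\zeta/2$, and allow $\zeta/2$ for the sampling in Theorem 2(iv). ∎

Consequently, every efficient attack on the published parameters yields an efficient attack on the noisy black box whose success probability is smaller by at most $\zeta$. The equivalence between white and black boxes, expressed in Ref. [1] through regularity, here holds in terms of queries and running time.

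## 9 Discussion

Fixing the gauge and ensuring differential privacy can be done in a single operation. As $\beta\to\infty$, the thermal form becomes an SVD sweep with a random unitary gauge, which is lossless and erases only gauge information. At finite $\beta$ it also erases differences between models below the scale $\beta^{-1/2}$, at a cost that is optimal within a factor of two.

These results measure distances in the Euclidean norm of the tensor. Two models that agree on a strongly correlated data distribution may be far apart in this norm, and our bounds do not make them indistinguishable. Similarly, Theorem 5 concerns protection applied after training, and does not exclude better tradeoffs for a specific learning problem. We have not optimized the constants in Corollary 7, nor tested the method numerically.

Several questions remain open. The best constant in the tradeoff lies between $1/2$ and $1$. We do not know whether the factor $\log(2/\delta)$ in Corollary 7(i) can be replaced by its square root for all bond dimensions. The thermal form has complex parameters even for a real model. Taking the real part of the predictions does not increase the error, but a real form with the same bond dimensions needs a further argument, since the corner of a random orthogonal matrix that replaces $C$ in Eq. (4) is not uniformly distributed.

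Finally, Theorem 6 applies to networks with loops, at the price of rewriting them as trees. For two-dimensional networks, deciding whether the model vanishes is already NP-hard [29], which makes an efficient form for all inputs unlikely [2]. It would be interesting to identify families of such networks that admit a stable canonical form with error proportional to their dimension.

## Appendix A: Convexity of the free energy

We prove Lemma 3. The main step is the following inequality, valid for all $x\in[0,\infty)^D$ and $a\in\mathbb R^D$:

$$\operatorname{Var}\Big(\sum_ia_i\|C_i\|^2\Big)\le\sum_i\frac{a_i^2\,\mathbb E\|C_i\|^2}{\max(x_i,1/2)}. \tag{9}$$

Here $C$ has density proportional to $e^{-\omega}$ on $\mathcal K$, with $\omega=\sum_ix_i\|C_i\|^2$. This is an application of the method of Refs. [18, 19] (see Theorem 3 in the arXiv version of Ref. [19]). We include the argument.

It suffices to prove Eq. (9) on the bodies $\{\operatorname{tr}(C^\dagger C)^k\le1\}$, which increase to $\mathcal K$ up to a null set. They are smooth, convex, and invariant under changing the sign of any column. Let $g=\sum_ia_i\|C_i\|^2$, and let $w$ be the mean-zero solution of

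$$\operatorname{div}\nabla w-\nabla\omega\cdot\nabla w=g-\mathbb Eg$$

with Neumann boundary conditions. By uniqueness, $w$ is even in each column. Write $\nabla_i$ for the gradient in the real coordinates of $C_i$. Bochner's formula, whose boundary term is nonnegative by convexity, gives

$$\operatorname{Var}g\ge\mathbb E\|\nabla^2w\|^2+\sum_i2x_i\,\mathbb E\|\nabla_iw\|^2 .$$

Given the other columns, $C_i$ ranges over a symmetric convex subset of the unit ball, with weight $e^{-x_i\|C_i\|^2}$. The spectral gap of this measure is at least $2x_i$, by the Brascamp–Lieb inequality [30]. It is also at least $\pi^2/4>2$, since a log-concave measure on a convex set of diameter $r$ has gap at least $\pi^2/r^2$ [31].

The field $\nabla_iw$ is odd in $C_i$, so its conditional mean vanishes. The Poincaré inequality then yields $\mathbb E\|\nabla_i\nabla_iw\|^2\ge\max(2x_i,2)\,\mathbb E\|\nabla_iw\|^2$. Therefore

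$$\operatorname{Var}g\ge\sum_ic_i\,\mathbb E\|\nabla_iw\|^2,\qquad c_i=4\max(x_i,1/2).$$

Integration by parts and Cauchy–Schwarz give

$$\operatorname{Var}g=-\mathbb E\,\nabla g\cdot\nabla w\le\Big(\sum_ic_i^{-1}\,\mathbb E\|\nabla_ig\|^2\Big)^{1/2}(\operatorname{Var}g)^{1/2}.$$

Since $\|\nabla_ig\|^2=4a_i^2\|C_i\|^2$, this proves Eq. (9).

By Eq. (4), $\partial_iF=\mathbb E\|C_i\|^2$ and $\partial_i\partial_jF=-\operatorname{Cov}(\|C_i\|^2,\|C_j\|^2)$. The Hessian of $F$ in the variables $u(x_i)$ is

$$\frac1{u'(x_i)u'(x_j)}\Big[\partial_i\partial_jF-\delta_{ij}\frac{u''(x_i)}{u'(x_i)}\,\partial_iF\Big].$$

By Eq. (9), it is positive semidefinite provided that $-u''(x)/u'(x)\ge1/\max(x,1/2)$. This is clear for $u=\log$. For $u=u_*$, setting $s=1+4x$, we have

$$-\frac{u_*''}{u_*'}=\frac{4(s+6)}{s(s+3)}.$$

For $s\ge3$ this is at least $4/(s-1)=1/x$. It is decreasing in $s$ and equals $2$ at $s=3$, so it is at least $2$ for $x\le1/2$.

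In both cases, then, $F$ is a symmetric, nondecreasing and convex function of $(u(x_1),\dots,u(x_D))$. Such functions are monotone under weak majorization [21]. The hypothesis of the lemma says that $u(x)$ is weakly majorized by $tu(y)+(1-t)u(z)$. Monotonicity followed by convexity gives the conclusion. ∎

## Appendix B: The trace inequality

We prove Lemma 4. Write $\lambda=\alpha-1$ and $\kappa=50\alpha^2$. Positivity follows from

$$H=(S-\lambda\xi)(S-\lambda\xi)^\dagger+(\kappa-\lambda\alpha)\,\xi\xi^\dagger .$$

Put $A=\mathbb 1+4X$, $b=2A^{-1/2}S$ and $\eta=2A^{-1/2}\xi$. Then $\|b\|_{\rm op}\le1$ and $\alpha\|\eta\|\le1/100$. We have

$$\mathbb 1+4Y=A^{1/2}(\mathbb 1+E_1)A^{1/2},\qquad\mathbb 1+4H=A^{1/2}(\mathbb 1+E_2)A^{1/2},$$

where $E_1=b\eta^\dagger+\eta b^\dagger+\eta\eta^\dagger$ and $E_2=-\lambda E_1+\kappa\eta\eta^\dagger$. These matrices satisfy

$$\|E_1\|\le2.01\|\eta\|,\qquad\|E_2\|\le(2.01\lambda+\alpha/2)\|\eta\|,$$

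and both norms are below $1/2$.

Let $g(Z)=\log\det Z-3\operatorname{tr}Z^{-1}$, so that $\operatorname{tr}u_*(X)=g(A)$. For $s\ge-1/2$ one has $\log(1+s)\ge s-s^2$ and $(1+s)^{-1}\le1-s+2s^2$. Since $A\ge\mathbb 1$, it follows for $j=1,2$ that

$$g\big(A^{1/2}(\mathbb 1+E_j)A^{1/2}\big)-g(A)\ge\operatorname{tr}\big[(\mathbb 1+3A^{-1})E_j\big]-7\|E_j\|^2 .$$

Add $\lambda$ times the first inequality to the second. Because $\lambda E_1+E_2=\kappa\eta\eta^\dagger$, the linear terms contribute at least $50\alpha^2\|\eta\|^2$. The quadratic terms subtract at most

$$7\big[2.01^2\lambda+(2.01\lambda+\alpha/2)^2\big]\|\eta\|^2\le7\,(2.51\alpha)^2\|\eta\|^2\le45\alpha^2\|\eta\|^2 .$$

Hence $\lambda\operatorname{tr}u_*(Y)+\operatorname{tr}u_*(H)-\alpha\operatorname{tr}u_*(X)\ge0$. ∎
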